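\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath}
\usepackage{amssymb}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}

\title[A short proof of the Friesen--L\"owe theorem]{A short inductive proof of the Friesen--L\"owe theorem on sample covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60B20, 60F05}
\keywords{random matrix, sample covariance matrix, dependent entries, Markov chains, method of moments}

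\begin{document}

\begin{abstract}
Friesen and L\"owe found the limiting spectral moments of sample covariance matrices whose columns are independent copies of a stationary process, assuming proportional dimensions and exponential decay conditions on the mixed moments of all even orders. We prove their theorem, under the same assumptions, by induction on the order of the moment. The proof rests on one telescoping identity and uses no partitions, graphs or resolvents.
\end{abstract}

\maketitle

\section{Introduction}

Limit theorems for the spectrum of a random matrix are usually proved in one of two ways. Either the traces of powers are expanded and the resulting terms are classified, or an approximate equation for the resolvent is derived and shown to determine the limit. This note concerns a theorem on sample covariance matrices for which both tasks can be avoided.

Let the columns of the $m\times n$ matrix $\X_n$ be independent copies of the first $m$ terms of a stationary sequence, and put
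\begin{equation*}
\W_n=\frac1n\X_n\X_n^\top,\qquad \mu_n=\frac1m\sum_{i=1}^m\delta_{\lambda_i},
\end{equation*}
where $\lambda_1,\ldots,\lambda_m$ are the eigenvalues of $\W_n$. The problem is to describe $\mu_n$ when $n\to\infty$ and $m/n\to y\in(0,\infty)$.

For independent entries, the answer is due to Mar\v{c}enko and Pastur \cite{MP67}. Yin \cite{Yin86} and Silverstein \cite{Sil95} treated linear images of such matrices. Friesen and L\"owe \cite{FL12} allowed Markov type dependence within the columns, expressed by two conditions on mixed moments, and obtained an explicit formula for the moments of the limit. They associate a family of multigraphs with each set partition, identify the dominant graphs through the Kreweras complement, estimate three kinds of error terms, and conclude with the enumeration of non-crossing partitions in \cite{Kre72}. A partition expansion under moment bounds on linear forms was carried out by Boedihardjo \cite{Boe15} in an asymptotically isotropic setting.

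The shortest other route to the theorem that we know of passes through the result of Bai and Zhou \cite{BZ08}, whose main hypothesis is a variance bound for quadratic forms in a column. Yaskov \cite[Theorem 3.1]{Yas15} verified this hypothesis for a class of weakly dependent sequences which contains those of \cite{FL12}. That route needs only four moments and gives almost sure convergence. Written out in full, it requires the variance bound, a martingale estimate for the Stieltjes transform, perturbation bounds for resolvents, and uniqueness of the solution of the limiting equation. After that, the moments still have to be identified. The short resolvent proof in \cite{Yas16} covers the identity covariance matrix, and the comparison argument in \cite{Yas14} reduces a general covariance matrix to the Gaussian case, which is then quoted.

Our purpose is to give a short and complete proof of the theorem of \cite{FL12}. Of the steps just listed, we keep the variance bound. We write a trace of the $(k+1)$-st power of $\W_n$ as an average of quadratic forms in its $k$-th power, and remove one column by a telescoping sum. This gives a recursion in $k$, which is used twice: first to show that all its terms are bounded, and then to show that they converge. Each step involves only quantities that have already been treated, so no question of uniqueness or stability arises. Concentration is part of the induction and needs no separate argument. The explicit formula then follows from Lagrange inversion.

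The idea of such a recursion is not ours. It appears in the work of Cottatellucci and M\"uller \cite{CM05} on multiuser detection, for columns that are linear images of vectors with independent entries; see also \cite[Theorem 1]{CMD10} and \cite[Theorem 4]{HDK11}. In the last paper, the traces entering the recursion are supplied by a resolvent theorem and a bound on the largest eigenvalue. The point made here is that, given moment bounds for linear forms, the recursion supplies its own a priori estimates. It therefore closes for dependent entries, with no earlier result on random matrices as input. Our two estimates for a single column are of a type well known in time series analysis (see \cite{Yas15} and its references), and the use of Lagrange inversion is standard in free probability (see \cite{NS06}).

Section~\ref{model} states the assumptions and the theorem. Section~\ref{examples} discusses three examples, which are not needed for the proof. The proof is given in Section~\ref{proof}.

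\section{The Model and the Main Result}
\label{model}

Let $(a_i)_{i\in\N}$ be a real stationary sequence with finite moments of all orders. Let $m=m(n)$ satisfy $m/n\to y\in(0,\infty)$, and let the columns $x_1,\ldots,x_n$ of $\X_n$ be independent copies of $x=(a_1,\ldots,a_m)^\top$. Thus
\begin{equation*}
\W_n=\frac1n\sum_{j=1}^n x_jx_j^\top.
\end{equation*}
Write $t(i,i')=\cov(a_i,a_{i'})$ and $\T_m=(t(i,i'))_{1\le i,i'\le m}$. The first assumption is the existence of the limits
\begin{equation}
H_l=\lim_{m\to\infty}\frac1m\tr\big(\T_m^l\big),\qquad l\in\N.
\label{H}
\end{equation}
We also set $H_0=1$.

For $1\le j\le k$, let $S_{2k}^j$ consist of those permutations $\sigma$ of $\{1,\ldots,2k\}$ for which at least one of the pairs $\{\sigma(2l-1),\sigma(2l)\}$, $l\le j$, is not among $\{1,2\},\ldots,\{2k-1,2k\}$. The other two assumptions of \cite{FL12} ask for constants $\alpha\in[0,1)$ and $c(k)\ge0$, independent of $m$, such that for all $k\in\N$ and $i_1\le\ldots\le i_{2k}$,
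\begin{gather}
\bigg|\E[a_{i_1}\cdots a_{i_{2k}}]-\prod_{l=1}^k t(i_{2l-1},i_{2l})\bigg|
\le c(k)\sum_{j=1}^k\sum_{\sigma\in S_{2k}^j}\prod_{l=1}^j\alpha^{|i_{\sigma(2l)}-i_{\sigma(2l-1)}|},
\tag{A1}\\
\big|\E[a_{i_1}\cdots a_{i_{2k}}]\big|\le c(k)\prod_{l=1}^k\alpha^{i_{2l}-i_{2l-1}}.
\tag{A2}
\end{gather}
Here $0^0=1$. The first assertion below is Theorem 2.1 of \cite{FL12}. The second is a by-product of our proof.

\begin{theorem}
\label{main}
Under \eqref{H}, \textup{(A1)} and \textup{(A2)}, the measures $\E\mu_n$ have a weak limit as $n\to\infty$. It is the unique probability measure whose moments are
\begin{equation}
\beta_k=\sum_{s=1}^k y^{k-s}\,\frac{k!}{s!}\sum_{\substack{i_1+\ldots+i_s=k-s+1\\ i_1+2i_2+\ldots+si_s=k}}\ \prod_{l=1}^s\frac{H_l^{i_l}}{i_l!},\qquad k\in\N,
\label{beta}
\end{equation}
where the $i_l$ are non-negative integers. Moreover, $\frac1m\tr(\W_n^k)\to\beta_k$ in $L^p$ for all $k\in\N$ and $1\le p<\infty$.
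\end{theorem}

\begin{remark}
\label{general}
Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm. For a centered sequence, the fourth cumulant is the symmetric function
\begin{align*}
\kappa(i_1,i_2,i_3,i_4)={}&\E[a_{i_1}a_{i_2}a_{i_3}a_{i_4}]-t(i_1,i_2)t(i_3,i_4)\\
&-t(i_1,i_3)t(i_2,i_4)-t(i_1,i_4)t(i_2,i_3).
\end{align*}
We use (A1) and (A2) only in Lemma~\ref{AB}, to show that the $a_i$ are centered and that
\begin{gather}
\|u^\top x\|_p\le C_p|u|\qquad\text{for all }m\in\N,\ u\in\R^m,\ 1\le p<\infty,
\tag{B1}\\
\sup_i\sum_{i'}|t(i,i')|<\infty,\qquad \sup_{i_1}\sum_{i_2,i_3,i_4}|\kappa(i_1,i_2,i_3,i_4)|<\infty.
\tag{B2}
\end{gather}
The conclusions of Theorem~\ref{main} therefore hold for every centered stationary sequence satisfying \eqref{H}, (B1) and (B2).
\end{remark}

\section{Examples}
\label{examples}

Conditions (B1) and (B2) can also be checked directly. In the first two examples, this avoids the assumption that odd moments vanish, which is made in \cite{FL12} to obtain (A2). Weak convergence in these two cases is also covered by \cite{Yas15}. We use the following consequence of Burkholder's inequality \cite[Theorem 2.10]{HH80} and Minkowski's inequality: for martingale differences $D_i$ and $2\le p<\infty$,
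\begin{equation}
\Big\|\sum_i D_i\Big\|_p^2\le C_p\sum_i\|D_i\|_p^2.
\label{burk}
\end{equation}

\subsection{Independent Random Variables}

Let the $a_i$ be i.i.d.\ and centered, with variance $\sigma^2>0$ and all moments finite. Then \eqref{burk} gives (B1). Condition (B2) holds because $t$ and $\kappa$ vanish unless all their arguments agree. We have $H_l=\sigma^{2l}$. Since $k$ has $\binom{k-1}{i}$ compositions into $i+1$ parts, \eqref{beta} becomes
\begin{equation*}
\beta_k=\sigma^{2k}\sum_{i=0}^{k-1}\frac{y^i}{i+1}\binom ki\binom{k-1}i.
\end{equation*}
These are the moments of the Mar\v{c}enko--Pastur law.

\subsection{Markov Chains on a Finite State Space}

Let $(a_i)_{i\in\Z}$ be a centered, stationary, irreducible and aperiodic Markov chain on a finite subset of $\R$, with natural filtration $(\mathcal F_i)$. There are $C$ and $\rho\in(0,1)$ such that
\begin{equation}
\big|\E[g\,|\,\mathcal F_i]-\E g\big|\le C\rho^d\|g\|_\infty
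\label{mix}
\end{equation}
for all $d\ge0$ and all bounded measurable functions $g$ of $a_{i+d},a_{i+d+1},\ldots$. Hence
\begin{equation*}
a_i=\sum_{d\ge0}\big(\E[a_i\,|\,\mathcal F_{i-d}]-\E[a_i\,|\,\mathcal F_{i-d-1}]\big).
\end{equation*}
For fixed $d$, the summands are martingale differences in $i$ of size $O(\rho^d)$. Multiplying by $u_i$, applying \eqref{burk} and summing over $d$ gives (B1).

Next, \eqref{mix} gives $t(i,i')=O(\rho^{|i-i'|})$. Applied at the largest gap between $i_1\le\ldots\le i_4$, it then gives $\kappa(i_1,\ldots,i_4)=O(\rho^{(i_4-i_1)/3})$, and (B2) follows. Finally, by Szeg\H{o}'s limit theorem, absolutely summable covariances imply \eqref{H} with
\begin{equation}
H_l=\int_0^1 f(\theta)^l\,d\theta,\qquad f(\theta)=\sum_{d\in\Z}t(1,1+|d|)\cos(2\pi d\theta).
\label{szego}
\end{equation}

\subsection{Gaussian Processes}

Let $(a_i)$ be a centered stationary Gaussian sequence with absolutely summable covariances. Then $\kappa=0$, and $u^\top x$ is normal with variance $O(|u|^2)$. So (B1) and (B2) hold, and the $H_l$ are again given by \eqref{szego}.

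\section{Proof of Theorem \ref{main}}
\label{proof}

We abbreviate $\T=\T_m$ and $\W=\W_n$. Throughout, $1\le p<\infty$, and the zeroth power of a matrix is the identity. The letter $C$ denotes constants that may depend on the process and on the exponents $k,l,p$, but not on $m$ or $n$.

\subsection{Estimates for a single column}

If $\A$ is a symmetric matrix whose absolute row sums are at most $\rho$, then $2|u_iu_{i'}|\le u_i^2+u_{i'}^2$ gives
\begin{equation}
\sum_{i,i'}|\A_{ii'}u_iu_{i'}|\le\rho\,|u|^2.
\label{row}
\end{equation}

\begin{lemma}
\label{AB}
If \textup{(A1)} and \textup{(A2)} hold, then the $a_i$ are centered and satisfy \textup{(B1)} and \textup{(B2)}.
\end{lemma}

\begin{proof}
Since $S_2^1$ is empty, (A1) with $k=1$ gives $\E a_i^2=t(i,i)$, that is, $\E a_i=0$. Expanding the power, sorting the indices, and using (A2) and \eqref{row}, we get
\begin{equation*}
\E(u^\top x)^{2k}\le(2k)!\,c(k)\Big(\sum_{i,i'}\alpha^{|i-i'|}|u_iu_{i'}|\Big)^k\le C|u|^{2k}.
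\end{equation*}
This proves (B1).

By (A2) with $k=1$, we have $|t(i,i')|\le C\alpha^{|i-i'|}$, which gives the first half of (B2). Let $i_1\le\ldots\le i_4$ and $d_r=i_{r+1}-i_r$. In the definition of $\kappa=\kappa(i_1,\ldots,i_4)$, the last two terms are bounded by $C\alpha^{d_1+2d_2+d_3}$. By (A2), each of the first two is bounded by $C\alpha^{d_1+d_3}$. Their difference is also bounded by $C\alpha^{d_2}$, because for $k=2$ every product on the right of (A1) has a factor joining one of $i_1,i_2$ to one of $i_3,i_4$. Hence
\begin{equation*}
|\kappa|\le C\min\{\alpha^{d_1+d_3},\alpha^{d_2}\}\le C\alpha^{(i_4-i_1)/2}.
\end{equation*}
At most $(2d+1)^3$ quadruples with a prescribed first entry have diameter $d$. As $\kappa$ is symmetric and $\sum_d(2d+1)^3\alpha^{d/2}<\infty$, the second half of (B2) follows.
\end{proof}

By (B2) and \eqref{row}, the operator norm of $\T=\E[xx^\top]$ is bounded by some $K>0$ that does not depend on $m$.

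\begin{lemma}
\label{quad}
For every $l\ge0$ and every deterministic symmetric non-negative definite $m\times m$ matrix $\B$,
\begin{equation*}
\|x^\top\T^l\B x\|_p\le C\tr\B,\qquad
\E\big(x^\top\T^l\B x-\tr(\T^{l+1}\B)\big)^2\le C\tr(\B^2).
\end{equation*}
\end{lemma}

\begin{proof}
Write $\B=\sum_i b_ie_ie_i^\top$ with $b_i\ge0$ and unit vectors $e_i$. By (B1),
\begin{equation*}
\|x^\top\T^l\B x\|_p\le\sum_i b_i\,\|x^\top\T^le_i\|_{2p}\,\|e_i^\top x\|_{2p}\le C_{2p}^2K^l\tr\B.
\end{equation*}
For the second bound, consider the covariance matrix of the $m^2$ variables $a_ia_{i'}$. Its entries are
\begin{equation*}
\cov(a_{i_1}a_{i_2},a_{i_3}a_{i_4})=\kappa(i_1,i_2,i_3,i_4)+t(i_1,i_3)t(i_2,i_4)+t(i_1,i_4)t(i_2,i_3),
\end{equation*}
so by (B2) its absolute row sums are at most $C$. By \eqref{row}, the variance of $x^\top\A x$ is therefore at most $C\tr(\A^\top\A)$ for every matrix $\A$, and its mean is $\tr(\T\A)$. Take $\A=\T^l\B$, for which $\tr(\A^\top\A)\le K^{2l}\tr(\B^2)$.
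\end{proof}

\subsection{The removal of one column}

Let $n\ge2$. The matrix $\V=\W-\frac1n x_nx_n^\top$ is independent of $x_n$. For $k,l\ge0$, put
\begin{equation*}
M_{k,l}=\frac1m\tr(\T^l\W^k),\qquad
Q_{k,l}=\frac1m x_n^\top\T^l\W^kx_n,\qquad
P_{k,l}=\frac1m x_n^\top\T^l\V^kx_n.
\end{equation*}
We pass from $M$ to $Q$, from $Q$ to $P$, and from $P$ back to traces.

First, $M_{k+1,l}=\frac1n\sum_{j=1}^n\frac1m x_j^\top\T^l\W^kx_j$ is an average of $n$ variables, each distributed as $Q_{k,l}$. Therefore
\begin{equation}
\|M_{k+1,l}-b\|_p\le\|Q_{k,l}-b\|_p\qquad\text{for every }b\in\R.
\label{MQ}
\end{equation}

Second, insert $\W-\V=\frac1n x_nx_n^\top$ into the telescoping sum
\begin{equation*}
\W^k=\V^k+\sum_{r=0}^{k-1}\W^{k-1-r}(\W-\V)\V^r.
\end{equation*}
Multiplying by $\frac1m x_n^\top\T^l$ on the left and by $x_n$ on the right gives the exact identity
\begin{equation}
Q_{k,l}=P_{k,l}+\frac mn\sum_{r=0}^{k-1}Q_{k-1-r,l}\,P_{r,0}.
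\label{QP}
\end{equation}

Third, condition on $\V$ and apply Lemma~\ref{quad} with $\B=\V^k$. Since $0\le\V\le\W$, the min-max principle gives $\tr(\V^r)\le\tr(\W^r)$ for all $r\ge0$. We obtain
\begin{gather}
\|P_{k,l}\|_p\le C\|M_{k,0}\|_p,
\label{PM}\\
\E\Big(P_{k,l}-\frac1m\tr(\T^{l+1}\V^k)\Big)^2\le\frac Cm\,\E M_{2k,0}.
\label{PV}
\end{gather}

\subsection{Two inductions}

\begin{lemma}
\label{bounded}
For all $k,l\ge0$, the variables $M_{k,l}$, $P_{k,l}$ and $Q_{k,l}$ are bounded in every $L^p$, uniformly in $n$.
\end{lemma}

\begin{proof}
Fix $k\ge0$ and assume the claim for all smaller values of $k$. Then it holds for $M_{k,l}$: if $k=0$, because $0\le M_{0,l}\le K^l$, and otherwise by \eqref{MQ} with $b=0$. By \eqref{PM}, it holds for $P_{k,l}$. By \eqref{QP} and the inequality $\|\xi\eta\|_p\le\|\xi\|_{2p}\|\eta\|_{2p}$, it holds for $Q_{k,l}$.
\end{proof}

Now define numbers $\beta_{k,l}$, $k,l\ge0$, by
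\begin{equation}
\beta_{0,l}=H_l,\qquad
\beta_{k+1,l}=\beta_{k,l+1}+y\sum_{r=0}^{k-1}\beta_{k-r,l}\,\beta_{r,1}.
\label{rec}
\end{equation}

\begin{lemma}
\label{conv}
For all $k,l\ge0$ and every sequence $m(n)$ with $m(n)/n\to y$,
\begin{equation*}
M_{k,l}\to\beta_{k,l},\qquad P_{k,l}\to\beta_{k,l+1},\qquad Q_{k,l}\to\beta_{k+1,l}
\end{equation*}
in every $L^p$.
\end{lemma}

\begin{proof}
By Lemma~\ref{bounded}, convergence in probability of any of these variables implies convergence in every $L^p$. Fix $k\ge0$ and assume the claim for all smaller values of $k$. The first limit follows from \eqref{H} if $k=0$, and otherwise from \eqref{MQ} with $b=\beta_{k,l}$.

The matrix $\frac n{n-1}\V$ is the sample covariance matrix of $n-1$ columns of length $m(n)$. So the first limit, applied to the sequence $n\mapsto m(n+1)$ and with $l+1$ in place of $l$, gives $\frac1m\tr(\T^{l+1}\V^k)\to\beta_{k,l+1}$. The right side of \eqref{PV} tends to zero by Lemma~\ref{bounded}, and the second limit follows.

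For the third, let $n\to\infty$ in \eqref{QP} and compare with \eqref{rec}.
\end{proof}

\subsection{The solution of the recursion}

It remains to compute $\beta_{k,0}$. In terms of the formal power series $F_l=\sum_{k\ge0}\beta_{k,l}z^k$, the recursion \eqref{rec} reads $F_l-H_l=zF_{l+1}+yzF_1(F_l-H_l)$. Equivalently,
\begin{equation*}
F_l=H_l+wF_{l+1},\qquad\text{where }w=\frac z{1-yzF_1}.
\end{equation*}
As $w$ has no constant term, iteration gives $F_0-1=wF_1=\sum_{l\ge1}H_lw^l$. The definition of $w$ says that $w=z(1+ywF_1)$. Hence
\begin{equation}
w=z+yz(F_0-1)=z\,\phi(w),\qquad\text{where }\phi(u)=1+y\sum_{l\ge1}H_lu^l.
\label{w}
\end{equation}

Lagrange's inversion formula \cite[Theorem 5.4.2]{Sta99} states that if $\phi(0)\ne0$ and a formal power series $w$ without constant term satisfies $w=z\phi(w)$, then $[z^N]w=\frac1N[u^{N-1}]\phi(u)^N$ for $N\ge1$. Here the brackets denote coefficients. Thus \eqref{w} gives, for $k\ge1$,
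\begin{equation}
y\beta_{k,0}=[z^{k+1}]w=\frac1{k+1}[u^k]\phi(u)^{k+1}.
\label{lagr}
\end{equation}
Expand $\phi(u)^{k+1}$ by taking the term $1$ from $s$ factors and the term $yH_lu^l$ from $i_l$ factors. We get a contribution to $[u^k]$ precisely when $\sum_li_l=k-s+1$ and $\sum_l l\,i_l=k$, and this contribution is
\begin{equation*}
\frac{(k+1)!}{s!}\,y^{k-s+1}\prod_l\frac{H_l^{i_l}}{i_l!}.
\end{equation*}
The two constraints give $\sum_l(l-1)i_l=s-1$, so $s\ge1$ and $i_l=0$ for $l>s$. Also $s\le k$, since some $i_l$ is positive. Dividing by $y(k+1)$, we see that $\beta_{k,0}$ is the number $\beta_k$ in \eqref{beta}.

By Lemma~\ref{conv}, $\frac1m\tr(\W_n^k)\to\beta_k$ in every $L^p$. In particular, the $k$-th moment of $\E\mu_n$ tends to $\beta_k$. Since $0\le H_l\le K^l$, the series $\phi$ has non-negative coefficients and $\phi(1/(2K))\le1+y$. So \eqref{lagr} gives
\begin{equation*}
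0\le y\beta_k\le(2K)^k(1+y)^{k+1}.
\end{equation*}
We can now apply the moment convergence theorem \cite[Appendix B.1]{BS10}: if the $k$-th moments of a sequence of probability measures converge to $\beta_k$ for every $k$, and $|\beta_k|$ grows at most exponentially, then the sequence converges weakly to the unique probability measure with these moments. Theorem~\ref{main} follows. \qed

\end{document}
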